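# Optimal Convergence Rates of Relay Training on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Split Learning (SSL) relays one model from client to client and keeps no other training state. With $M$ clients and $R$ rounds, heterogeneity costs it a squared error of order $1/(MR^2)$ on strongly convex objectives. We ask how much of this cost remains under the best local solver, learning rates and client order. We answer this for monotone local solvers, which include gradient steps, proximal steps and exact local training. With two clients, a classical method converges linearly. With three or more, we prove that no monotone relay does, even if it knows the whole problem in advance. For $R\ge M$ and a fixed, sufficiently large condition number, the optimal error is $\tilde\Theta(1/(MR^2))$ on smooth objectives and $\tilde\Theta(1/(M^2R^4))$ on least squares.

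## 1 Introduction

Consider $M$ clients that jointly solve

$$\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1M\sum_{m=1}^MF_m(x)\Big\},$$

where $F_m$ is the loss on the data of client $m$. In SSL (Gupta and Raskar, 2018), the clients take turns, and each continues from the model left by its predecessor. Li and Lyu (2023) analyzed SSL with $K$ local SGD steps, a constant learning rate and a random order. Their strongly convex guarantee has a heterogeneity term of order $1/(MR^2)$, which no amount of local work reduces. They later showed that this term is sharp for that algorithm (Li and Lyu, 2025).

**Motivation.** Local SGD, a constant rate and a random order are design choices, and each can be changed without changing what is passed between clients. Such changes can matter a great deal. With two clients, as in the simulations of Li and Lyu (2023), let one take a gradient step and the other a proximal step. This is the proximal gradient method, and it has no heterogeneity term at all.

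**Our focus: the cost of the relay itself.** *Is the heterogeneity error of SSL caused by these design choices, or by handing over nothing but the model?* A second vector would remove the error, since it could accumulate $\nabla F$ during a round. We study what is possible without one.

**Update rule of a relay.** A relay makes $N=MR$ visits, as many as SSL makes in $R$ rounds. Algorithm 1 is the general scheme. Algorithm 2 is the special case used in our upper bound.

> **Algorithm 1: Relay**
>
> For $t=1,\dots,N$ in sequence:
> 1. Choose a client $m_t$ and a local solver.
> 2. Run the solver on $F_{m_t}$ from $x_{t-1}$ and hand over the result $x_t$.
>
> Output $x_N$.

> **Algorithm 2: Midpoint SSL** ($K$ and $R$ even)
>
> Repeat $R/2$ times:
> 1. Draw a uniform permutation $\pi$ and visit $\pi_1,\dots,\pi_M,\pi_M,\dots,\pi_1$.
> 2. At client $m$, set $\hat x=x-\frac\eta2\hat g_m(x)$ and then $x\leftarrow x-\eta\hat g_m(\hat x)$. Each $\hat g_m$ averages $K/2$ fresh stochastic gradients.
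>
> Output the last model.

## 2 Contributions

**Brief literature review.** SSL with one exact gradient step per visit is Random Reshuffling (RR). Its error is $\tilde{\mathcal O}(1/(MR^2))$ (Mishchenko et al., 2020), and $\tilde{\mathcal O}(1/(M^2R^2)+1/(MR^3))$ when $F$ has a Lipschitz Hessian (J. Li, 2026). For arbitrary permutations, Rajput et al. (2022) proved the lower bound $\Omega(1/(M^3R^2))$, which Cha et al. (2023) raised to $\Omega(1/(M^2R^2))$. Both assume one gradient step per visit and a constant rate.

Reversing the order in alternate rounds is the FlipFlop rule of Rajput et al. (2022). Chae et al. (2024) combined it with extragradient steps and an anchor vector, and obtained $\tilde{\mathcal O}(1/(MR^4))$. Algorithm 2 is their method without the anchor, so only its analysis is new.

**Challenges.** The lower bounds above do not survive a change of local solver. For example, the $1/(M^2R^2)$ term of RR on quadratics is a discretization error, and Algorithm 2 removes it. In addition, a relay has $N$ free step lengths, while our instances have dimension only $\mathcal O(M)$. A count of parameters suggests that a well-informed relay could land exactly on the minimizer. Ruling this out requires an invariant that holds for steps of every size.

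**Contributions.**

- For every $M\ge3$, we construct one smooth instance on which every monotone relay has error $\Omega(1/(MR^2))$. Thus plain SSL already has the optimal rate. For arbitrary orders, this improves the bound of Cha et al. (2023) on the last model by a factor of $M$.
- We construct one least-squares instance on which every monotone relay has error $\Omega(1/(M^2R^4))$.
- We show that Algorithm 2 has heterogeneity error $\tilde{\mathcal O}(1/(M^2R^4)+1/(MR^5))$ under Lipschitz Hessians. This gains a factor of $\min\{M,R\}$ over Chae et al. (2024) for minimization, and it is optimal for $R\ge M$.

## 3 Convergence theory

### 3.1 Assumptions

Let $x^*$ minimize $F$, and put $D=\|x_0-x^*\|$ and $\kappa=L/\mu$. The letters $c,C$ denote positive absolute constants.

**Assumption 1.** Each $F_m$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex.

**Assumption 2.** Stochastic gradients are conditionally unbiased, with variance at most $\sigma^2$.

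**Assumption 3.** $\frac1M\sum_m\|\nabla F_m(x^*)\|^2\le\zeta_*^2$.

**Assumption on the local solver.** We restrict the solver only on squared-distance losses, where local training has one obvious direction to follow. Let $P_{\mathcal C}$ be the projection onto a closed convex set $\mathcal C$.

**Assumption 4 (Monotone solver).** If $F_m=\frac\ell2\operatorname{dist}^2(\cdot,\mathcal C)$ with $0<\ell\le L$ and gradients are exact, then the solver started at $x$ returns a point of the segment $[x,P_{\mathcal C}x]$.

A relay is *monotone* if all its solvers are. On the segment we have $\nabla F_m(y)=\ell(y-P_{\mathcal C}x)$. Hence Assumption 4 holds for any sequence of the following operations:

- gradient steps or midpoint steps with rates in $[0,1/L]$;
- proximal steps with any positive parameter;
- moving to the nearest local minimizer;
- taking convex combinations of iterates of the current visit.

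If $\mathcal C$ is affine, the gradient formula holds on the whole line through the segment. Every solver that moves in the span of the gradients of the current visit, such as local momentum or conjugate gradients, then stays on that line. For such solvers, Assumption 4 only requires the returned point to be neither uphill nor beyond the local minimizer.

### 3.2 Convergence analysis of relays

**Theorem 1 (Lower bounds).** There is an absolute constant $\kappa_0$ with the following property. Let $M\ge3$, $\kappa\ge\kappa_0$ and $\zeta_*>0$. In each case below there is one instance satisfying Assumptions 1–3, with $\sigma=0$, $d\le2M+2$ and $D\le\zeta_*/\mu$, on which the stated bound holds for all $R\ge1$.

- **Smooth:** Every monotone relay satisfies
$$\|x_N-x^*\|^2\ge\frac{c\,\zeta_*^2}{\mu^2MR^2}.\tag{1}$$
- **Strongly convex clients:** Each $F_m$ is $\mu$-strongly convex. Bound (1) holds for every relay whose visits consist of any number of gradient steps with any rates in $[0,1/(2\mu)]$.
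- **Least squares:** Each $F_m$ is a least-squares loss. Every monotone relay satisfies
$$\|x_N-x^*\|^2\ge\frac{c\,\zeta_*^2}{\mu^2M^2R^4}.\tag{2}$$

These bounds hold for every run. Clients, solvers and rates may therefore be chosen randomly, adaptively, and with full knowledge of the instance. The visits need not form permutations.

**Theorem 2 (Upper bound).** Let $M\ge3$, let Assumptions 1–3 hold, and let each $\nabla^2F_m$ be $Q$-Lipschitz. Put $\Lambda=L^2+Q\zeta_*$. If the effective learning rate $\tilde\eta:=2M\eta$ is at most $c\mu/\Lambda$, then Algorithm 2 satisfies

$$\mathbb E\|x_N-x^*\|^2\le D^2\exp\Big(-\frac{\mu\tilde\eta R}4\Big)+C\Big(\frac{\tilde\eta\sigma^2}{\mu MK}+\frac{\Lambda^2\zeta_*^2\tilde\eta^4}{\mu^2M^2}+\frac{\Lambda^2\zeta_*^2\tilde\eta^5}{\mu M}\Big).$$

Choosing $\tilde\eta=\min\{c\mu/\Lambda,\ 24\log(MKR)/(\mu R)\}$ gives the rate

$$\tilde{\mathcal O}\Big(\frac{\sigma^2}{\mu^2MKR}+\frac{\Lambda^2\zeta_*^2}{\mu^6}\Big(\frac1{M^2R^4}+\frac1{MR^5}\Big)+\frac{D^2}{(MKR)^6}+D^2\exp\Big(-\frac{c\mu^2R}{\Lambda}\Big)\Big).\tag{3}$$

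**Corollary 1 (Optimal rates).** Fix $\kappa\ge\kappa_0$. Let $\mathcal E$ be the best worst-case value of $\mathbb E\|x_N-x^*\|^2$ among monotone relays, over instances satisfying Assumptions 1–3 with $\sigma=0$ and $D\le\zeta_*/\mu$.

- **Two clients:** $\mathcal E\le(\zeta_*^2/\mu^2)(1+2/\kappa)^{-R}$.
- **Smooth objectives, $3\le M\le R$:** $\mathcal E=\tilde\Theta\big(\zeta_*^2/(\mu^2MR^2)\big)$.
- **Least squares, $3\le M\le R$:** $\mathcal E=\tilde\Theta\big(\zeta_*^2/(\mu^2M^2R^4)\big)$.

Here $\tilde\Theta$ hides powers of $\log R$ and factors depending on $\kappa$. The upper bounds in the first two cases are known results, recalled in Appendix C.4.

**Effect of local steps.** Treat $L,\mu,Q,D,\sigma,\zeta_*$ as constants. In the bound of Li and Lyu (2023), additional local gradients stop helping at $K\approx R$. In (3), they help until $K\approx\min\{MR^3,R^4\}$. By (2), no monotone relay can keep the rate $1/(MKR)$ beyond $K\approx MR^3$.

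### 3.3 Comparison with existing bounds

**Table 1.** Heterogeneity terms at a fixed condition number, with constants and logarithms omitted.

| Objectives | Result | Algorithms covered | Bound |
|---|---|---|---|
| Smooth | Li and Lyu (2023, 2025) | SSL, random order, constant rate | $\Theta(\frac1{MR^2})$ |
| Smooth | Cha et al. (2023) | One gradient step, any permutations, constant rate | $\Omega(\frac1{M^2R^2})$ |
| Smooth | **Theorem 1** | All monotone relays | $\Omega(\frac1{MR^2})$ |
| Lipschitz Hessian | J. Li (2026) | RR | $\mathcal O(\frac1{M^2R^2}+\frac1{MR^3})$ |
| Quadratic | Rajput et al. (2022) | RR with FlipFlop | $\mathcal O(\frac1{M^2R^2}+\frac1{MR^5})$ |
| Lipschitz Hessians | Chae et al. (2024) | Anchored extragradient | $\mathcal O(\frac1{MR^4})$ |
| Lipschitz Hessians | **Theorem 2** | Algorithm 2 | $\mathcal O(\frac1{M^2R^4}+\frac1{MR^5})$ |
| Least squares | **Theorem 1** | All monotone relays | $\Omega(\frac1{M^2R^4})$ |

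Bound (1) is consistent with the gains of gradient balancing (Lu et al., 2022). Those gains depend on a herding constant, which is of order $\sqrt M$ for the nearly orthogonal gradients used here.

## 4 Why three clients differ from two

This section gives intuition only. Near $x^*$, client $m$ moves the model along a line almost parallel to $\nabla F_m(x^*)$. With two clients these directions are opposite, so both lines can pass through $x^*$. Each client can then use its gradient at the right point, one before its move and the other after it.

Three directions in general position force the model around a polygon, and some sides must miss $x^*$. A local solver can correct for displacement along its own line, but it cannot reach points off that line. We show that the typical miss is at least of order $1/(\sqrt MR)$ for every schedule.

The two main instances turn this miss into a drift of fixed sign. A cone gives a drift proportional to the miss, and a suitable family of affine subspaces gives one proportional to its square. This is why the rate in (2) is the square of the rate in (1).

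## 5 Conclusion

Among monotone relays with at least three clients, the heterogeneity term of SSL on smooth objectives is a cost of the relay itself. On least squares, a better solver and order reduce it to $1/(M^2R^4)$, and no further. Linear convergence requires additional state or updates outside the monotone class.

# Appendix

## A Notations and technical lemmas

### A.1 Notations

Let $s_m\in\mathbb R^M$ have $m$-th entry $1-1/M$ and all other entries $-1/M$, so that $\sum_ms_m=0$. Put

$$\gamma=\|s_m\|=\sqrt{1-1/M},\qquad n_m=s_m/\gamma,\qquad\Pi_m=I-n_mn_m^\top,\qquad\nu=1-2/M.$$

For $M\ge3$ we have $\nu\ge1/3$, while $\nu=0$ for $M=2$.

A *schedule* divides a time interval $[0,T]$ into at most $MR$ subintervals and assigns an active client $m$ to each. Its *imbalance* $z(t)\in\mathbb R^M$ is defined by

$$z'=s_m-z,\qquad z(0)=0.$$

The imbalance stays in the convex hull of the $s_m$. Thus $\sum_iz_i=0$, $\|z\|\le\gamma$ and $-1/M\le z_i\le1-1/M$.

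Define $\varphi(z)=\sum_iz_i^3$ and $\psi(z)=\varphi(z)/\|z\|$, with $\psi(0)=0$. Both functions are $C^1$.

### A.2 Technical lemmas

The first lemma shows that, on average over time, a constant share of the imbalance is orthogonal to the active client's direction.

**Lemma 1.** Along any schedule, $|\varphi|\le\nu\|z\|^2$. For every $\lambda\in(0,1]$,

$$\varphi'+\lambda\varphi\ge\lambda\nu\|z\|^2-3\|\Pi_mz\|^2,\qquad\psi'+\psi\ge\nu\|z\|-3\|\Pi_mz\|.$$

*Proof.* Write $r=\|z\|$. We use Okumura's (1974) inequality $|\varphi|\le(\nu/\gamma)r^3$ for vectors with zero sum. To see it, note that by Lagrange multipliers an extremizer on the unit sphere takes two values, say $j$ and $M-j$ times. Then $|\varphi|=|M-2j|/\sqrt{Mj(M-j)}$, which is largest at $j=1$. Since $r\le\gamma$, we get $|\varphi|\le\nu r^2$.

As $z_m=\langle z,s_m\rangle$, we have $z_m^2=\gamma^2(r^2-\|\Pi_mz\|^2)$. Therefore

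$$A:=z_m^2-r^2/M\ge\nu r^2-\|\Pi_mz\|^2.$$

Differentiation gives $\varphi'=3A-3\varphi$. Hence $\varphi'+\lambda\varphi\ge3A-(3-\lambda)\nu r^2$, which yields the first inequality.

For $r>0$ we have $r'=z_m/r-r$, and so

$$\psi'+\psi=\frac{3A}r-\psi-\frac{\varphi z_m}{r^3}\ge3\nu r-3\|\Pi_mz\|-\nu r-\nu r.$$

Here we used $\|\Pi_mz\|\le r$ and $|z_m|\le\gamma r$. At $r=0$ both sides vanish. ∎

The second lemma shows that a limited number of visits forces imbalance.

**Lemma 2.** Let $p\in\{1,2\}$ and $\lambda\in(0,1]$. Suppose that $Z$ is continuous and piecewise $C^1$, with $Z(0)\ge1$ and $Z'+\lambda Z\ge\|z\|^p/3$ along a schedule. Then

$$Z(T)\ge\tfrac19\big(160\sqrt MR\big)^{-p}.$$

*Proof.* If $T<1$, then $Z(T)\ge\exp(-1)$ and we are done. Let $T\ge1$.

At least $M/2$ clients are visited at most $2R$ times. Fix such a client $i$. The interval $[T-1,T]$ splits into at most $4R+1\le5R$ pieces on which $i$ is always active or always idle. On these pieces, $z_i'=1-1/M-z_i\ge0$ and $z_i'=-1/M-z_i\le0$, respectively.

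Put $\alpha=1/(40MR)$. Whenever $|z_i|\le\alpha$, we have $|z_i'|\ge1/(2M)$. Since $z_i$ is monotone on each piece, it spends time at most $4\alpha M$ per piece in $[-\alpha,\alpha]$, and at most $1/2$ in total. Thus $\int_{T-1}^T|z_i|\ge\alpha/2$, and

$$\int_{T-1}^T\|z\|\ge\frac1{\sqrt M}\sum_i\int_{T-1}^T|z_i|\ge\frac1{160\sqrt MR}.$$

Integrating the differential inequality gives $Z(T)\ge\frac19\int_{T-1}^T\|z\|^p$. Jensen's inequality completes the proof. ∎

## B Proofs of Theorem 1

### B.1 Reduction to a schedule

We construct 1-smooth instances with $x^*=0$ and an absolute strong convexity constant $\mu_0$. Replacing $F_m(x)$ by $\ell\beta^2F_m(x/\beta)$ multiplies curvatures by $\ell$, distances by $\beta$ and heterogeneity by $\ell\beta$. We take $\ell=\mu/\mu_0$, which is at most $L$ when $\kappa_0\ge1/\mu_0$, and choose $\beta$ so that the heterogeneity equals $\zeta_*$.

In each construction this gives $\beta=\Theta(\zeta_*/\mu)$ and $D\le\zeta_*/\mu$. It therefore suffices to treat the unscaled instances.

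Let $F_m=\frac12\operatorname{dist}^2(\cdot,\mathcal C_m)$. Every run of a monotone relay has the form

$$x_t=(1-\theta_t)x_{t-1}+\theta_tP_{\mathcal C_{m_t}}x_{t-1},\qquad\theta_t\in[0,1].$$

For a fixed client sequence, $x_N$ is continuous in $(\theta_t)$, so we may assume $\theta_t<1$. The projection is constant along each segment. Visit $t$ therefore coincides with the flow

$$x'=P_{\mathcal C_m}x-x$$

run for time $-\log(1-\theta_t)$. This defines a schedule with $x(T)=x_N$.

### B.2 Smooth case

**The instance.** In $\mathbb R^M\times\mathbb R$, define the shifted cone

$$\mathcal K_m=\{(s_m+a,\ b):\ a\perp s_m,\ \|a\|\le b\}.$$

The model has two blocks, $(u^0,v^0)$ and $(u^1,v^1)$. For a client $m$ of parity $j$, let $\mathcal C_m$ be the product of $\mathcal K_m$ in block $j$ and the point $(s_m,0)$ in the other block.

In each block, at least $\lfloor M/2\rfloor\ge M/3$ clients use a point, so $F$ is $\frac13$-strongly convex. Also $\nabla F_m(0)=-(s_m,0,s_m,0)$. Hence $x^*=0$ and the heterogeneity is $\sqrt2\gamma$. Start at $u^j=0$ and $v^j=1$.

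**The potential.** In either block, the projection has the form $(s_m+a,b)$ with $\|a\|\le b$. Thus

$$(u-z)'=a-(u-z),\qquad v'=b-v.$$

Variation of constants gives $\|u-z\|\le v$ at all times.

In the active client's cone block, the projection formula for the second-order cone gives $b=\max\{v,\frac12(v+\|\Pi_mu\|)\}$. Consequently

$$b\ge\tfrac12\big(\|u-z\|+\|\Pi_mu\|\big)\ge\tfrac12\|\Pi_mz\|.$$

Set $Z=6(v^0+v^1)+\psi(z)$. Then $Z(0)=12$, and Lemma 1 gives

$$Z'+Z\ge3\|\Pi_mz\|+\nu\|z\|-3\|\Pi_mz\|\ge\|z\|/3.$$

Since $\psi\le\|z\|\le\|u^0\|+v^0$, we also have $Z\le C\|x\|$. Lemma 2 with $p=1$ yields $\|x_N\|\ge c/(\sqrt MR)$, which proves (1). ∎

### B.3 Strongly convex clients

Use one block $x=(u,v)$, started at $(0,1)$, and let

$$F_m(x)=\tfrac14\|x-(s_m,0)\|^2+\tfrac14\operatorname{dist}^2(x,\mathcal K_m).$$

Each $F_m$ is $\frac12$-strongly convex and 1-smooth. Again $x^*=0$, and the heterogeneity is $\gamma$. After scaling, the allowed rates are $\theta\in[0,1]$, and by continuity we may take $\theta<1$.

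Let $(s_m+a,b)$ be the projection onto $\mathcal K_m$ at the start of a gradient step. The step is reproduced by running

$$u'=s_m+a/2-u,\qquad v'=b/2-v$$

for time $-\log(1-\theta)$, with $(a,b)$ held fixed. All steps of one visit form one subinterval of the schedule.

As before, $\|u-z\|\le v$ throughout, and $b\ge\frac12\|\Pi_mz\|$ at the start of each step. The latter inequality persists during the step because $(\Pi_mz)'=-\Pi_mz$. Hence $Z=12v+\psi(z)$ satisfies $Z(0)=12$, $Z'+Z\ge\|z\|/3$ and $Z\le C\|x\|$. Lemma 2 gives (1). ∎

### B.4 Least-squares case

**The instance.** Let $x=(u,w,v)\in\mathbb R^M\times\mathbb R^M\times\mathbb R$. For client $m$, write $u_\parallel=\langle u,n_m\rangle$ and $u_\perp=\Pi_mu$, and likewise for $w$. Put $\tau=1/50$. Let $\rho_m=2$ for odd $m$ and $\rho_m=1/2$ for even $m$. Define the affine subspace

$$\mathcal C_m=\{u_\parallel=\gamma,\quad w_\perp=\rho_mu_\perp,\quad v=\tau w_\parallel\}.$$

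Then $F_m=\frac12\operatorname{dist}^2(\cdot,\mathcal C_m)$ satisfies

$$2F_m(x)=(u_\parallel-\gamma)^2+\frac{\|w_\perp-\rho_mu_\perp\|^2}{1+\rho_m^2}+\frac{(v-\tau w_\parallel)^2}{1+\tau^2}.$$

We have $\nabla F_m(0)=-(s_m,0,0)$, so $x^*=0$ and the heterogeneity is $\gamma$. Start at $(0,0,-\tau)$.

**Lemma 3.** $F$ is $\mu_0$-strongly convex for an absolute constant $\mu_0>0$.

*Proof.* Any three consecutive clients can be labeled $i,j,l$ so that $\rho_i=\rho_j\ne\rho_l$. Let $q=q(x)$ be the purely quadratic part of $2(F_i+F_j+F_l)$, and put $Y=w-\rho_iu$. Since $|\langle n_i,n_j\rangle|=1/(M-1)\le\frac12$,

$$5q\ge\|\Pi_iY\|^2+\|\Pi_jY\|^2\ge\tfrac12\|Y\|^2.$$

Client $l$ gives $|\langle u,n_l\rangle|\le\sqrt q$ and

$$\tfrac32\|\Pi_lu\|\le\|\Pi_l(w-\rho_lu)\|+\|Y\|\le C\sqrt q.$$

Thus $\|u\|,\|w\|\le C\sqrt q$, and also $|v|\le\tau\|w\|+\sqrt{2q}$. So $q\ge c\|x\|^2$. Summing over $\lfloor M/3\rfloor\ge M/5$ disjoint triples proves the claim. ∎

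**The dynamics.** Put $y=v/\tau$, $\lambda=1/(1+\tau^2)$ and $\delta=1-\lambda=1/2501$. Let $e=u-z$. For the active client, write $\rho=\rho_m$ and

$$a=\frac{u_\perp+\rho w_\perp}{1+\rho^2},\qquad W=\|u_\perp\|^2+\|w_\perp\|^2.$$

The pair $(a,\rho a)$ is an orthogonal projection of $(u_\perp,w_\perp)$, so $\|a\|^2+\|\rho a\|^2\le W$. During a visit, the flow reads

$$\begin{aligned}
u_\parallel'&=\gamma-u_\parallel,&\quad w_\parallel'&=\delta(y-w_\parallel),&\quad y'&=\lambda(w_\parallel-y),\\
u_\perp'&=a-u_\perp,& w_\perp'&=\rho a-w_\perp,& e'&=a-e.
\end{aligned}$$

**Lemma 4.** The function

$$Z=275\Big(\langle u,w\rangle-\frac{\gamma y}\lambda\Big)+5\|w\|^2-2y^2-38\|e\|^2+3\varphi(z)$$

satisfies $Z'+\lambda Z\ge\|z\|^2/2$.

*Proof.* The formula for $Z$ does not involve the active client, so $Z$ is continuous across hand-offs. Write $\mathcal Df=f'+\lambda f$ and

$$\mathcal N=\|w\|^2+y^2+\|e\|^2+\|z\|^2.$$

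Note that $\|u\|^2\le2\mathcal N$.

Both values of $\rho$ satisfy $\rho/(1+\rho^2)=2/5$. Hence $\langle a,w_\perp+\rho u_\perp\rangle=\frac25W+\langle u_\perp,w_\perp\rangle$, and

$$\langle u,w\rangle'=\gamma w_\parallel-\langle u,w\rangle+\tfrac25W+\delta u_\parallel(y-w_\parallel).$$

Since $\mathcal D(\gamma y/\lambda)=\gamma w_\parallel$, the linear terms cancel:

$$\mathcal D\Big(\langle u,w\rangle-\frac{\gamma y}\lambda\Big)=\tfrac25W+\delta\big[u_\parallel(y-w_\parallel)-\langle u,w\rangle\big]\ge\tfrac25W-4\delta\mathcal N.\tag{4}$$

For the three squares, direct differentiation and Young's inequality give

$$\begin{aligned}
\mathcal D\|w\|^2&=w_\parallel^2-\|w_\perp\|^2+2\langle w_\perp,\rho a\rangle+\delta\big[2w_\parallel(y-w_\parallel)-\|w\|^2\big]\\
&\ge w_\parallel^2-3W-4\delta\mathcal N,
\end{aligned}\tag{5}$$

$$\mathcal D(-y^2)=\lambda(y^2-2yw_\parallel)\ge\tfrac12y^2-2w_\parallel^2-\delta\mathcal N,\tag{6}$$

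$$\mathcal D(-\|e\|^2)=(2-\lambda)\|e\|^2-2\langle e,a\rangle\ge\tfrac12\|e\|^2-2W.\tag{7}$$

For the cubic term, Lemma 1 with $\nu\ge\frac13$ and $\|\Pi_mz\|^2\le2W+2\|e\|^2$ gives

$$\mathcal D(3\varphi)\ge\|z\|^2-18W-18\|e\|^2-\delta\mathcal N.\tag{8}$$

Add (4)–(8) with weights $275,5,2,38,1$. The result is

$$\mathcal DZ\ge W+w_\parallel^2+y^2+\|e\|^2+\|z\|^2-1123\,\delta\mathcal N\ge\Big(1-\frac{1123}{2501}\Big)\mathcal N\ge\tfrac12\|z\|^2.\qquad∎$$

**Proof of (2).** Initially $y=-1$, so $Z(0)=275\gamma/\lambda-2\ge1$. Lemmas 2 and 4 give $Z(T)\ge c/(MR^2)$.

On the other hand, $3\varphi\le3\|z\|^2\le6\|u\|^2+6\|e\|^2$, and the last term is absorbed by $-38\|e\|^2$. Thus $Z\le C(\|x\|+\|x\|^2)$. It follows that $\|x_N\|\ge c/(MR^2)$. ∎

## C Proofs of Theorem 2 and Corollary 1

Translate so that $x^*=0$. Write $h=\tilde\eta$, $\zeta=\zeta_*$, $g_m=\nabla F_m(0)$ and $H_m=\nabla^2F_m(0)$. The step condition ensures $Lh\le\frac12$ and $L^2h\le\mu$.

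Consider one pair of rounds, with clients $m_1,\dots,m_{2M}$. Without noise, a visit is the map $x\mapsto x-\eta G_m(x)$, where

$$G_m(x)=\nabla F_m\big(x-\tfrac\eta2\nabla F_m(x)\big)$$

is $2L$-Lipschitz. Let $B$ be the composition of these $2M$ maps. We write $\|\cdot\|_{L^2}$ for the root mean square norm.

We use the discrete Grönwall inequality in the following form. If $2ML|\eta|\le1$ and $0\le b_t\le A+2L|\eta|\sum_{j<t}b_j$ for $0\le t\le2M$, then $b_t\le8A$.

### C.1 Contraction over two rounds

**Lemma 5.** For every $\pi$ and $x$, the vector $\Delta=B(x)-B(0)$ satisfies

$$\|\Delta-x\|\le CLh\|x\|,\qquad\|\Delta\|^2\le(1-\mu h)\|x\|^2.$$

*Proof.* Let $x_t$ and $y_t$ be the noiseless trajectories from $x$ and $0$. We have $\|G_m(0)\|\le2\|g_m\|$ and $\sum_m\|g_m\|\le M\zeta$. Grönwall's inequality gives $\|y_t\|\le Ch\zeta$ and $\|x_t-y_t\|\le C\|x\|$. Summing the increments then gives $\|x_t-y_t-x\|\le CLh\|x\|$, which includes the first claim.

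The midpoints $\hat x,\hat y$ of each visit obey the same estimates. Smoothness and the Lipschitz Hessian imply

$$\begin{aligned}
\nabla F_m(\hat x)-\nabla F_m(\hat y)&=\nabla F_m(\hat y+x)-\nabla F_m(\hat y)+\mathcal O(L^2h\|x\|)\\
&=\nabla F_m(x)-g_m+\mathcal O(\Lambda h\|x\|).
\end{aligned}$$

Summing over the visits yields $\Delta=x-h\nabla F(x)+\mathcal O(\Lambda h^2\|x\|)$. Since $\|x-h\nabla F(x)\|\le(1-\mu h)\|x\|$ and $\Lambda h\le c\mu$, the second claim follows for small $c$. ∎

### C.2 Bounding the drift at the optimum

**Lemma 6.** With expectations over $\pi$,

$$\|B(0)\|_{L^2}\le\frac{C\Lambda\zeta h^3}{\sqrt M},\qquad\|\mathbb EB(0)\|\le C\Lambda\zeta\Big(\frac{h^3}M+\frac{Lh^4}{\sqrt M}\Big).$$

*Proof.* **Step 1: the quadratic model.** Replace $\nabla F_m(x)$ by $g_m+H_mx$, and let $\tilde y_t$ be the resulting trajectory from $0$. With $S_t=\sum_{j\le t}g_{m_j}$,

$$\tilde y_t=-\eta S_t+\sum_{j\le t}\Big[\tfrac{\eta^2}2H_{m_j}g_{m_j}-\eta H_{m_j}\big(I-\tfrac\eta2H_{m_j}\big)\tilde y_{j-1}\Big].$$

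Since $\sum_mg_m=0$, each $S_t$ is a sum of some number $i\le M$ of the $g_m$, sampled without replacement. So $\|S_t\|\le M\zeta$, and the usual sampling variance formula gives $\mathbb E\|S_t\|^2\le\frac{i(M-i)}{M-1}\zeta^2\le M\zeta^2$.

By Grönwall's inequality, for every *complex* $\eta$ with $|\eta|\le\eta_0:=1/(2ML)$,

$$\|\tilde y_t\|_{L^2}\le C|\eta|\sqrt M\zeta,\qquad\|\tilde y_t\|\le C|\eta|M\zeta.\tag{9}$$

The endpoint is a polynomial $\tilde y_{2M}=\sum_{k\ge1}p_k\eta^k$. Cauchy's estimate on the circle $|\eta|=\eta_0$ gives $\|p_k\|_{L^2}\le C\sqrt M\zeta\,\eta_0^{1-k}$. For the actual learning rate, $\eta/\eta_0=Lh$, so

$$\|p_k\eta^k\|_{L^2}\le C\frac{\zeta h}{\sqrt M}(Lh)^{k-1}.\tag{10}$$

**Step 2: the first three coefficients.** A visit multiplies $(\tilde y,1)$ by $I-\eta X_m+\frac{\eta^2}2X_m^2$, where

$$X_m=\begin{pmatrix}H_m&g_m\\0&0\end{pmatrix}.$$

Let $X=\sum_tX_{m_t}$, which annihilates $(0,1)$. The product over all visits has first-order coefficient $-X$. Because the client sequence is a palindrome, its second-order coefficient is

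$$\tfrac12\sum_tX_{m_t}^2+\sum_{j<t}X_{m_t}X_{m_j}=\tfrac12X^2.$$

Therefore $p_1=p_2=0$.

Each client appears twice, so $\mathbb Ep_3=-\sum_{i,j,l}\alpha_{ijl}H_iH_jg_l$ with $0\le\alpha_{ijl}\le8$. These coefficients are invariant under relabeling of the clients. For fixed $i,j$, they thus take a common value for all $l\notin\{i,j\}$. Subtracting that value and using $\sum_lg_l=0$ gives

$$\Big\|\sum_l\alpha_{ijl}g_l\Big\|\le8(\|g_i\|+\|g_j\|).$$

Hence $\|\mathbb Ep_3\|\le16L^2M^2\zeta$. Summing (10) over $k\ge3$ and over $k\ge4$, respectively, we obtain

$$\|\tilde y_{2M}\|_{L^2}\le\frac{CL^2\zeta h^3}{\sqrt M},\qquad\|\mathbb E\tilde y_{2M}\|\le CL^2\zeta\Big(\frac{h^3}M+\frac{Lh^4}{\sqrt M}\Big).$$

**Step 3: the nonlinear remainder.** We have $\|\nabla F_m(x)-g_m-H_mx\|\le\frac Q2\|x\|^2$. Apply this at each $\tilde y_{t-1}$ and at its midpoint. Grönwall's inequality then gives

$$\|B(0)-\tilde y_{2M}\|\le C\eta Q\sum_{t=1}^{2M}\big(\|\tilde y_{t-1}\|^2+\eta^2\|g_{m_t}\|^2\big).$$

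By (9), the right side has mean at most $CQ\zeta^2h^3/M$ and never exceeds $CQ\zeta^2h^3$. Its second moment is therefore at most $CQ^2\zeta^4h^6/M$. Combining this with Step 2 proves the lemma. ∎

### C.3 Finding the recursion

Let $x^+$ be the model after two noisy rounds started at $x$.

**Lemma 7.** Conditionally on $x$ and $\pi$,

$$\|x^+-B(x)\|_{L^2}\le\frac{Ch\sigma}{\sqrt{MK}},\qquad\|\mathbb Ex^+-B(x)\|\le\frac{CLh^2\sigma}{\sqrt{MK}}.$$

*Proof.* Let $\xi_t'$ and $\xi_t$ be the errors of the first and second minibatch gradients in visit $t$. Each is conditionally centered, with second moment at most $2\sigma^2/K$. The difference $\omega_t$ between the noisy and noiseless trajectories satisfies

$$\omega_t=-\eta\sum_{j\le t}\xi_j+r_t,\qquad\|r_t\|\le\sum_{j\le t}\Big(2\eta L\|\omega_{j-1}\|+\tfrac{\eta^2L}2\|\xi_j'\|\Big).$$

The martingale term has mean zero and $L^2$ norm at most $h\sigma/\sqrt{MK}$. Grönwall's inequality gives $\|\omega_t\|_{L^2}\le Ch\sigma/\sqrt{MK}$. Substituting this into the bound on $r_{2M}$ gives the second claim. ∎

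**Proof of Theorem 2.** Write $x^+=\Delta+\varepsilon$, where $\varepsilon=B(0)+x^+-B(x)$, and put

$$V=\frac{h^2\sigma^2}{MK}+\frac{\Lambda^2\zeta^2h^6}M.$$

Conditionally on $x$, Lemmas 6 and 7 give

$$\mathbb E\|\varepsilon\|^2\le CV,\qquad\|\mathbb E\varepsilon\|^2\le C\Big(\frac{\Lambda^2\zeta^2h^6}{M^2}+L^2h^2V\Big).$$

Now expand

$$\|x^+\|^2=\|\Delta\|^2+2\langle x,\varepsilon\rangle+2\langle\Delta-x,\varepsilon\rangle+\|\varepsilon\|^2.$$

Lemma 5 and Young's inequality imply

$$\mathbb E\|x^+\|^2\le\Big(1-\mu h+\frac{\mu h}4+CL^2h^2\Big)\|x\|^2+\frac{4\|\mathbb E\varepsilon\|^2}{\mu h}+2\,\mathbb E\|\varepsilon\|^2.$$

Since $L^2h\le c\mu$, this simplifies for small $c$ to

$$\mathbb E\|x^+\|^2\le\Big(1-\frac{\mu h}2\Big)\|x\|^2+C\Big(V+\frac{\Lambda^2\zeta^2h^5}{\mu M^2}\Big).$$

Iterating $R/2$ times proves the theorem. ∎

### C.4 Proof of Corollary 1

The lower bounds are those of Theorem 1. All three algorithms below are monotone relays.

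**Two clients.** Take $x^+=\operatorname{prox}_{F_2/L}(x-\nabla F_1(x)/L)$. Beck and Teboulle (2009, Lemma 2.3) show that

$$2\big(F(x^+)-F(x^*)\big)\le\tfrac L2\big(\|x-x^*\|^2-\|x^+-x^*\|^2\big).$$

The left side is at least $\mu\|x^+-x^*\|^2$, which gives the stated contraction.

**Smooth objectives.** Under Assumptions 1 and 3, RR with $\eta\le1/(\sqrt2LM)$ satisfies

$$\mathbb E\|x_N-x^*\|^2\le(1-\eta\mu M/2)^RD^2+\eta^2\kappa M\zeta_*^2$$

(Mishchenko et al., 2020, Theorem 2). Take $\eta=\min\{1/(\sqrt2LM),\ 6\log R/(\mu MR)\}$ and use $M\le R$.

**Least squares.** Apply (3) with $Q=\sigma=0$ and $K=2$, and use $M\le R$. If $R$ is odd, leave the model unchanged in the last round. ∎

## D Related work and limitations

**Two versus three.** Ryu (2020) showed that an exact resolvent splitting of three operators needs an enlarged state if it uses each resolvent once per iteration. Malitsky and Tam (2023) extended this to more operators. Baillon et al. (2012) found a related distinction between two and three sets for cycles of projections. These results concern fixed points of a fixed iteration. Theorem 1 allows repeated visits and arbitrary schedules, and it gives rates. On our affine instance, a relay is an under-relaxed block Kaczmarz method, so (2) also limits how fast under-relaxation (Censor et al., 1983) can approach a least-squares solution.

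**Order barriers.** Splitting methods with nonnegative time steps have order at most two (Sheng, 1989; Suzuki, 1991). Beauchard et al. (2024) relate such barriers to drifts of fixed sign in control theory, and Lemma 4 follows that viewpoint. An order barrier alone does not imply (2), because a relay only has to approach one point. It may also take large steps and tailor them to the instance.

**The role of Assumption 4.** Bound (2) fails if negative rates are allowed. Let $\Phi_\eta$ be a round of single gradient steps on quadratics. The map $\Phi_{-\eta}^{-1}\circ\Phi_\eta$ is that round followed by proximal steps in reverse order. It is a symmetric integrator for the gradient flow of $F$.

For any even $p$, Yoshida's (1990) composition, which uses negative steps, turns it into an affine map within $\mathcal O(\eta^{p+1})$ of the time-$2M\eta$ flow. Iterating this map with $\eta$ a large enough multiple of $\log R/R$ gives squared error $\tilde{\mathcal O}(R^{-2p})$, with constants depending on $p$ and the instance.

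**Limitations.**

1. The lower bounds concern the relayed model. They do not cover a running average kept in a second vector, or coordinate-wise methods such as Adam.
2. For general monotone solvers, the hard instances have convex clients and a strongly convex average. With strongly convex clients, we prove (1) only for gradient steps.
3. We do not determine the optimal dependence on $\kappa$. For least squares with $R<M$, the polynomial terms of the upper and lower bounds differ by a factor of $M/R$.
4. The results are worst-case statements, and we report no experiments.
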